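\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\fat}{fat}

\title{Which prediction strategies can be competed with?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk showed that, on compact spaces, one algorithm can match every continuous stationary prediction strategy in the long run on every sequence. We determine which benchmark classes allow such a guarantee, assuming only that the class has a Borel parametrization. It suffices that the restriction of the class to each countable set of histories be separable. For binary prediction and strategies with fading memory this is also necessary. For arbitrary memory we prove a minimax theorem, exact in the leading constant: either some algorithm beats a given rate of regret, or a single stochastic environment forces that rate on all algorithms. It follows that a class can be competed with if and only if it overfits no stochastic environment. For strategies that forget the remote past, the optimal rates are those of structural risk minimization applied separately on each countable set of moves.
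\end{abstract}

\section{Introduction}

A basic goal of competitive on-line prediction is to find an algorithm whose regret to each strategy in a benchmark class is $o(N)$ on each sequence. The speed of convergence may depend on both the strategy and the sequence. Vovk \cite{vovk} attains this goal for the continuous stationary strategies by aggregating a countable dense subset of them. This paper determines when the goal is attainable, and at what rate.

The known characterizations of on-line learnability concern stronger requirements. They ask for bounds that are uniform over the sequences \cite{bps,rst,lu}, or they allow the benchmark strategy to change with the horizon \cite{bhmvy,hw}. Vovk's class satisfies none of these requirements. To our knowledge, no characterization was available for his requirement, even for binary rules that make no errors (cf.\ \cite{lu}).

The difficulty is that Reality has to produce a \emph{single} strategy that is good on an infinite sequence. We handle it by combining the Weak Aggregating Algorithm \cite{kv} with a Cantor--Bendixson argument.

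Theorems \ref{t:sep}--\ref{t:srm} are stated in Section \ref{s:results} and proved in Sections \ref{s:sep}--\ref{s:srm}. The most general of them is Theorem \ref{t:minimax}. Section \ref{s:discussion} examines the assumptions and reviews earlier work, and Section \ref{s:conclusion} lists what is left open.

\section{Main results}\label{s:results}

We use the protocol of \cite{vovk}.

\begin{tabbing}
\qquad\=\qquad\=\kill
\textsc{Prediction protocol}\\
\>Reality chooses a past $(x_n,y_n)_{n\le0}$.\\
\>In each round $n\ge1$:\\
\>\>Reality reveals a signal $x_n\in\X$;\\
\>\>Predictor makes a prediction $\gamma_n\in\Gamma$;\\
\>\>Reality reveals an observation $y_n\in\Y$.
\end{tabbing}

Here $\X$ is any Polish space and $\Y$ is a compact metric space. The prediction space $\Gamma$ is a compact convex subset of a locally convex space, metrized by $\rho$. The loss function $\lambda:\Gamma\times\Y\to[0,1]$ is continuous, and convex in its first argument. Non-convex losses are covered by randomization, that is, by taking the probability measures on the original prediction space as $\Gamma$. The \emph{binary game} has $\Y=\{0,1\}$, $\Gamma=[0,1]$, and $\lambda(\gamma,y)=|y-\gamma|$.

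A \emph{play} $\omega$ is the biinfinite sequence of Reality's moves. The history in round $n$ is
\[
 \sigma_n:=(\ldots,x_{n-1},y_{n-1},x_n)\in\Sigma:=(\X\times\Y)^\infty\times\X .
\]
A \emph{stationary strategy} is a function $D:\Sigma\to\Gamma$. By an \emph{algorithm} we mean any function $A$ of $(\sigma_n,n)$ with values in $\Gamma$; neither computability nor measurability is required. We write $L_N(\cdot,\omega)$ for the cumulative loss in rounds $1,\ldots,N$, and
\[
 \Reg_N(A,D,\omega):=L_N(A,\omega)-L_N(D,\omega).
\]
An algorithm $A$ is \emph{universal} for a class $\F$ of stationary strategies if
\begin{equation}\label{e:universal}
 \limsup_{N\to\infty}\frac1N\Reg_N(A,D,\omega)\le0
\end{equation}
for all $D\in\F$ and all $\omega$.

A non-empty class $\F$ is \emph{analytic} if $\F=\{D_\theta:\theta\in\Theta\}$, where $\Theta$ is a Borel subset of a Polish space and $(\theta,\sigma)\mapsto D_\theta(\sigma)$ is Borel. This is the usual measurability condition of empirical process theory.

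\subsection*{Universal algorithms: separability}

Call $\F$ \emph{countably separable} if, for every countable $S\subseteq\Sigma$, it is separable in the pseudometric $\sup_{\sigma\in S}\rho(D(\sigma),D'(\sigma))$.

A strategy is \emph{Markov} if it depends only on the current signal. It has \emph{fading memory} if for each $\delta>0$ there is $m$ such that $\rho(D(\sigma),D(\sigma'))\le\delta$ whenever $\sigma$ and $\sigma'$ share their last $2m+1$ coordinates. For compact $\X$, the continuous stationary strategies have fading memory and form a countably separable analytic class.

The game is \emph{discriminating} if for each $\epsilon>0$ there is $\kappa>0$ with the following property. Whenever $\rho(\gamma^0,\gamma^1)>\epsilon$, there are finitely supported distributions $Q^0,Q^1$ on $\Y$ such that
\begin{equation}\label{e:discr}
 \sum_{j=0}^1\int\bigl(\lambda(\gamma,y)-\lambda(\gamma^j,y)\bigr)Q^j(dy)\ge\kappa
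 \qquad\text{for all }\gamma\in\Gamma.
\end{equation}
The square loss on $[0,1]$ is discriminating: take Bernoulli distributions with means $\gamma^j$. So is the absolute loss: take the point masses at $0$ and $1$.

\begin{theorem}\label{t:sep}
Let $\F$ be an analytic class.
\begin{enumerate}
\item[(a)] If $\F$ is countably separable, it has a universal algorithm.
\item[(b)] Suppose that the game is the binary game and all members of $\F$ have fading memory, or that the game is discriminating and all members of $\F$ are Markov. If $\F$ is not countably separable, there is $c>0$ such that every algorithm $A$ satisfies $\liminf_N\Reg_N(A,D,\omega)/N\ge c$ for some $D\in\F$ and some $\omega$.
\end{enumerate}
\end{theorem}

In part (a) the countable dense set supplied by the hypothesis depends on the whole play, including its future. The theorem says that Predictor can manage without knowing it.

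\begin{remark}
If the members of $\F$ take values in a fixed finite set, the proof of (a) gives regret $O(\sqrt N)$. In the settings of (b), such classes therefore have no optimal rates strictly between $\sqrt N$ and $N$.
\end{remark}

\subsection*{Universal algorithms: unbounded memory}

When memory does not fade, Reality cannot visit histories at will, and it matters how often the strategies can be made to disagree. In this subsection we consider the binary game and \emph{signal-driven} strategies, those that depend only on $(\ldots,x_{n-1},x_n)$.

A \emph{tree} assigns to each finite binary word $v$ a time $n_v\ge1$, a sequence of signals $\xi_v=(x_n)_{n\le n_v}$, and a level $t_v\in[0,1]$. Both $\xi_{v0}$ and $\xi_{v1}$ must properly extend $\xi_v$. We write $b|i$ for the first $i$ terms of a sequence $b$. The class $\F$ \emph{shatters} the tree if there is $\epsilon>0$ such that for each $b\in\{0,1\}^\infty$ a single $D\in\F$ satisfies
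\begin{equation}\label{e:shatter}
 (2b_{i+1}-1)\bigl(D(\xi_{b|i})-t_{b|i}\bigr)>\epsilon\qquad\text{for all }i\ge0 .
\end{equation}
The tree is \emph{dense} if $\limsup_i i/n_{b|i}>0$ for every $b$.

\begin{theorem}\label{t:tree}
An analytic class of signal-driven strategies has a universal algorithm in the binary game if and only if it shatters no dense tree.
\end{theorem}

\subsection*{The minimax theorem}

We now allow all games and all analytic classes, and measure regret on an arbitrary scale. Put $a(N):=\sqrt N$. If the game is $\eta$-mixable \cite{vovk2001}, as the square loss is, we may instead put $a(N):=1/\eta$.

Fix a positive sequence $R(N)$ and a threshold $c\in(-\infty,\infty]$. Call a sequence \emph{negligible} if it is $o(R(N))$ when $c<\infty$, and if it is $O(R(N))$ when $c=\infty$. A \emph{source} is a probability distribution on plays under which the past is non-random and each $(x_n,y_n)$ takes only finitely many values.

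\begin{theorem}\label{t:minimax}
Let $\F$ be an analytic class and let $a(N)$ be negligible. Exactly one of the following holds.
\begin{enumerate}
\item[(P)] There is an algorithm $A$ such that, for all $D\in\F$ and all $\omega$,
\[
 \limsup_{N\to\infty}\Reg_N(A,D,\omega)/R(N)<c .
\]
\item[(R)] There is a source $P$ such that, for every algorithm $A$ and $P$-almost all $\omega$, some $D\in\F$ satisfies
\[
 \limsup_{N\to\infty}\Reg_N(A,D,\omega)/R(N)\ge c .
\]
\end{enumerate}
\end{theorem}

The case $c=\infty$ decides whether regret $O(R(N))$ is attainable. Finite values of $c$ identify the best leading constant, for example the coefficient of $\ln N$ for the square loss.

For a source $P$, let $A_P$ be an algorithm that in each round minimizes the conditional expected loss under $P$.

\begin{corollary}\label{c:overfit}
An analytic class $\F$ has a universal algorithm if and only if, for every source $P$ and $P$-almost all $\omega$, inequality (\ref{e:universal}) holds with $A=A_P$ for all $D\in\F$ simultaneously.
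\end{corollary}

So the only obstacle to universality is overfitting: a member of the class, chosen with hindsight, outperforms the true model on random data.

\subsection*{Structural risk minimization}

The conclusion of \cite{vovk} suggests deriving quantitative guarantees from a countable hierarchy of subclasses, and \cite{vovkentropy} does so using metric entropy. We show that a version of this method is always optimal. Entropy has to be replaced by minimax regret, and the hierarchy has to be chosen separately for each countable set of moves.

A strategy $D$ is \emph{forgetful} if
\[
 r_D(N):=\sup\bigl|L_N(D,\omega)-L_N(D,\omega')\bigr|
\]
is negligible, where the supremum is over pairs of plays that differ only in their pasts. When $a(N)$ is negligible, all strategies with finite memory are forgetful. When $R(N)=N$, so are all strategies with fading memory.

For $S\subseteq\X\times\Y$, an \emph{$S$-play} is a play with $(x_n,y_n)\in S$ for all $n\ge1$. A class $\G$ is \emph{uniformly learnable on $S$} if there are an algorithm $A$, a real $c'<c$, and an integer $m$ such that
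\[
 \Reg_N(A,D,\omega)\le c'R(N)
 \quad\text{for all $N\ge m$, all $D\in\G$, and all $S$-plays $\omega$.}
\]

\begin{theorem}\label{t:srm}
Suppose that $a(N)$ is negligible and $R(N+1)/R(N)\to1$. An analytic class $\F$ of forgetful stationary strategies satisfies (P) if and only if, for every countable $S\subseteq\X\times\Y$, it is a countable union of classes that are uniformly learnable on $S$.
\end{theorem}

This turns results on minimax regret into criteria for our problem. We give one instance. Let $\G$ be a class of functions from a set $S$ of signals to $[0,1]$. Its sequential fat-shattering dimension $\fat_\delta(\G)$ is the largest $j$ for which there are $x_v\in S$ and levels $t_v$, indexed by the binary words of length less than $j$, with the following property. For each $b\in\{0,1\}^j$ some $D\in\G$ satisfies $(2b_{i+1}-1)(D(x_{b|i})-t_{b|i})\ge\delta/2$ for all $i<j$.

\begin{corollary}\label{c:rates}
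Let $\F$ be an analytic class of Markov strategies in the binary game, and let $p>2$. Some algorithm has regret $O(N^{1-1/p})$ for each $D\in\F$ and each play if and only if the restriction of $\F$ to each countable set of signals is a countable union of classes with $\fat_\delta=O(\delta^{-p})$.
\end{corollary}

\section{Proof of Theorem \ref{t:sep}}\label{s:sep}

\subsection*{Aggregation}

The first lemma is known \cite{kv,vovk,vovk2001}. We recall the proof because we need the bound for a set of experts.

\begin{lemma}\label{l:agg}
Let $E_1,E_2,\ldots$ be algorithms with weights $q_k\ge0$ summing to $1$. There is an algorithm $A$ such that, for all $\omega$, all $N$, and all index sets $I$ of total weight $q(I)>0$,
\[
 L_N(A,\omega)\le\sup_{k\in I}L_N(E_k,\omega)+a(N)\Bigl(1+\ln\frac1{q(I)}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\Phi_n(\eta):=-\eta^{-1}\ln\sum_kq_ke^{-\eta L_n(E_k,\omega)}$. This is non-increasing in $\eta$, and
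\[
 \Phi_N(\eta)\le\sup_{k\in I}L_N(E_k,\omega)+\eta^{-1}\ln(1/q(I)).
\]
In an $\eta$-mixable game the Aggregating Algorithm guarantees $L_N(A,\omega)\le\Phi_N(\eta)$.

In general, let $\eta_n:=n^{-1/2}$ and average the experts' predictions with weights proportional to $q_ke^{-\eta_nL_{n-1}(E_k,\omega)}$. By convexity and Hoeffding's lemma, the loss in round $n$ is at most $\Phi_n(\eta_n)-\Phi_{n-1}(\eta_n)+\eta_n/8$. Summing and using monotonicity gives $L_N(A,\omega)\le\Phi_N(\eta_N)+\sqrt N/4$.
\end{proof}

To \emph{aggregate} a countable family will mean to apply this lemma with positive weights.

\subsection*{Codes and cells}

Let $\NN$ be the space of infinite sequences of positive integers, which we call \emph{codes}. In Polish spaces, a non-empty Borel image of a Borel set is a continuous image of $\NN$ (\cite{kechris}, Section 14). We will apply this to the set of pairs formed by a sequence of Reality's moves and the predictions made on it by a member of $\F$.

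In each application we obtain continuous maps $d_n$, $n\ge1$, and $h_n$, $n\ge0$, on $\NN$. The value $d_n(\alpha)\in\Gamma$ is the $n$th prediction. The value $h_n(\alpha)$ is a record of moves up to time $n$; it lies in a Polish space and determines $h_{n-1}(\alpha)$.

The \emph{cells} of a set $K\subseteq\NN$ are the sets
\[
 K(\alpha,n):=\{\beta\in K:\beta|n=\alpha|n,\ h_n(\beta)=h_n(\alpha)\},\qquad\alpha\in K,\ n\ge0 .
\]
Suppose that $n_0<n_1<\cdots$ and $\alpha_{i+1}\in K(\alpha_i,n_i)$ for all $i$. Then the $\alpha_i$ converge to a code $\alpha$, and by continuity
\begin{equation}\label{e:limit}
 \alpha|n_i=\alpha_i|n_i,\qquad h_{n_i}(\alpha)=h_{n_i}(\alpha_i)\qquad\text{for all }i .
\end{equation}
The limit need not lie in $K$. Like every code, however, it describes the predictions of a single member of $\F$.

\begin{lemma}\label{l:kernel}
Let some subsets of $\NN$ be declared \emph{small}, in an arbitrary way. At least one of the following holds.
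\begin{enumerate}
\item[(I)] There are sets $B_1,B_2,\ldots$ covering $\NN$ and integers $m_k\ge0$ such that every non-empty \emph{fibre} $\{\beta\in B_k:h_{m_k}(\beta)=h\}$ is small.
\item[(II)] There is a non-empty $K\subseteq\NN$ none of whose cells is small.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $K=\NN$. While $K$ has a small cell, remove one such cell, and take intersections at limit ordinals. The process stops because cells are non-empty. If it stops at a non-empty set, (II) holds.

Otherwise every code has been removed. Label a removed cell $K(\alpha,n)$ by the pair $(\alpha|n,h_n(\alpha))$. After its removal no code matching this label remains, so no label is used twice. For each finite sequence $s$, let $B_s$ be the union of the removed cells whose label has first component $s$, and let $m_s$ be the length of $s$. There are countably many $s$, and the non-empty fibres of $B_s$ are removed cells. Thus (I) holds.
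\end{proof}

A set $B_k$ may have uncountably many fibres. This costs Predictor nothing, since by time $m_k$ he sees which fibre is relevant.

\begin{lemma}\label{l:experts}
Let $\F$ be an analytic class of maps from a Polish space $Z$ to $\Gamma$, and let $\epsilon,\delta>0$. At least one of the following holds.
\begin{enumerate}
\item[(i)] There are functions $E_1,E_2,\ldots$ of finite sequences in $Z$ such that, for each $D\in\F$ and each sequence $z_1,z_2,\ldots$, some $k$ satisfies
\[
 \rho\bigl(E_k(z_1,\ldots,z_n),D(z_n)\bigr)\le\epsilon\quad\text{for all large }n .
\]
\item[(ii)] For each binary word $v$ there are $z_v\in Z$ and $\gamma_v^0,\gamma_v^1\in\Gamma$ with $\rho(\gamma_v^0,\gamma_v^1)>\epsilon$, and for each $b\in\{0,1\}^\infty$ there is $D_b\in\F$, such that
\[
 \rho\bigl(D_b(z_{b|i}),\gamma_{b|i}^{b_{i+1}}\bigr)\le\delta\quad\text{for all }i\ge0 .
\]
\end{enumerate}
\end{lemma}

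\begin{proof}
Code the pairs $((z_n),(D(z_n)))$, with $h_n:=(z_1,\ldots,z_n)$. Call $B$ small if $\rho(d_n(\beta),d_n(\beta'))\le\epsilon$ whenever $\beta,\beta'\in B$, $n\ge1$, and $h_n(\beta)=h_n(\beta')$. Apply Lemma \ref{l:kernel}.

In case (I), put $E_k(z_1,\ldots,z_n):=d_n(\beta)$ for some $\beta\in B_k$ with $h_n(\beta)=(z_1,\ldots,z_n)$. If there is no such $\beta$, use any value taken by a member of $\F$. Suppose the actual pair has a code $\alpha\in B_k$. For $n\ge m_k$ the codes $\alpha$ and $\beta$ lie in one fibre, which gives (i).

In case (II), we attach a cell $K(\alpha_v,n_v)$ to each word $v$, starting from any cell. Since the cell is not small, it contains codes $\beta^0,\beta^1$ such that, for some $n$,
\[
 h_n(\beta^0)=h_n(\beta^1),\qquad\rho\bigl(d_n(\beta^0),d_n(\beta^1)\bigr)>\epsilon .
\]
Let $z_v$ be their common $n$th point, and put $\gamma_v^j:=d_n(\beta^j)$ and $\alpha_{vj}:=\beta^j$. Choose $n_{vj}>\max(n,n_v)$ so large that $d_n$ is within $\delta$ of $\gamma_v^j$ on all codes beginning with $\beta^j|n_{vj}$. By (\ref{e:limit}), the limit of the $\alpha_{b|i}$ provides $D_b$.
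\end{proof}

\subsection*{Part (a)}

Apply Lemma \ref{l:experts} with $Z=\Sigma$ and $\delta=\epsilon/4$. In case (ii), the uncountably many $D_b$ would be pairwise more than $\epsilon/2$ apart on the countable set $\{z_v\}$. Hence (i) holds for every $\epsilon$.

Aggregate the experts $E_k(\sigma_1,\ldots,\sigma_n)$ obtained for $\epsilon=1,\frac12,\frac13,\ldots$\,. Lemma \ref{l:agg} and the uniform continuity of $\lambda$ give (\ref{e:universal}).

If $\F$ takes finitely many values and $\epsilon$ is less than all distances between them, some expert eventually coincides with $D$. The regret is then $O(a(N))$.

\subsection*{Part (b)}

The following lemma is also used for Theorem \ref{t:tree}. Consider the binary game, and let $b$ be a sequence of independent fair bits. Reality declares some rounds \emph{decisive}. In them the observations are the successive bits of $b$, and in the other rounds they are fresh fair coins. The signal $x_n$, the status of round $n$, and a level $t_n\in[0,1]$ are functions of $y_1,\ldots,y_{n-1}$. Let $k_N$ be the number of decisive rounds up to $N$.

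\begin{lemma}\label{l:coins}
Suppose that for each $b$ a strategy $D_b$ satisfies $(2y_n-1)(D_b(\sigma_n)-t_n)\ge\epsilon$ in all decisive rounds. For any algorithm $A$, almost every $b$, and almost every sequence of fresh coins,
\[
 \Reg_N(A,D_b,\omega)\ge\epsilon k_N-o(N).
\]
\end{lemma}

\begin{proof}
The regret in round $n$ equals
\[
 (2y_n-1)(t_n-\gamma_n)+(2y_n-1)(D_b(\sigma_n)-t_n).
\]
The $y_n$ are independent fair bits, so the first terms are bounded martingale differences. For each fixed $b$, so are the second terms restricted to the non-decisive rounds. Both sums are $o(N)$ by the martingale strong law.
\end{proof}

Suppose $\F$ is not separable on a countable set $S$. For some $\epsilon>0$ it has an uncountable subset $\F_0$ whose members are pairwise more than $2\epsilon$ apart on $S$.

Take $Z=S$ in Lemma \ref{l:experts}, and consider a sequence that lists each point of $S$ infinitely often. Two strategies served by the same expert on this sequence are within $2\epsilon$ on $S$. Therefore (i) fails, and (ii) holds, for every $\delta>0$ and every analytic subclass containing uncountably many members of $\F_0$.

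\emph{Markov strategies.} Take $\kappa$ from (\ref{e:discr}). Choose $\delta$ so that predictions within distance $\delta$ have losses within $\kappa/4$, and let $Q_v^0,Q_v^1$ be the distributions for $\gamma_v^0,\gamma_v^1$.

Reality draws fair bits $b$. In round $n$, with $v=b|(n-1)$, she reveals the current signal of $z_v$ and draws $y_n$ from $Q_v^{b_n}$. Given the earlier bits and observations, $\lambda(\gamma_n,y_n)-\lambda(\gamma_v^{b_n},y_n)$ has expectation at least $\kappa/2$. Hence $\liminf_N\Reg_N(A,D_b,\omega)/N\ge\kappa/4$ almost surely.

\emph{Fading memory.} Put $\delta:=\epsilon/8$ and fix a past. Let $S'$ consist of $S$ and of all histories reachable from that past using signals that occur in members of $S$. This set is countable.

Let $\F^m$ consist of those $D\in\F$ for which $|D(\sigma)-D(\sigma')|\le\delta$ whenever $\sigma,\sigma'\in S'$ share their last $2m+1$ coordinates. This is a Borel condition on $\theta$, and the $\F^m$ cover $\F$. So (ii) holds for some $\F^m$. After relabelling the children of each word we may assume that $\gamma_v^1-\gamma_v^0>\epsilon$.

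Reality plays in blocks of $m+1$ rounds. Let $v$ be the word formed by the bits of $b$ used so far. In the next block she reveals the last $m+1$ signals of $z_v$, in order. The first $m$ observations are fresh coins. The last round is decisive if these coins reproduce the last $m$ observations of $z_v$, and its level is $(\gamma_v^0+\gamma_v^1)/2$.

Lemma \ref{l:coins} applies with margin $\epsilon/2-2\delta=\epsilon/4$, and $k_N/N\to2^{-m}/(m+1)$ almost surely. This proves (b) with $c=\epsilon2^{-m-2}/(m+1)$.

\section{Proof of Theorem \ref{t:tree}}

In this section and the next we code the pairs $(\omega,(D(\sigma_n))_{n\ge1})$, $D\in\F$, and write $\omega(\alpha)$ for the play coded by $\alpha$. In both sections $h_n$ is known to Predictor after round $n$. We put
\[
 \Reg_N(A,\alpha):=L_N(A,\omega(\alpha))-\sum_{n=1}^N\lambda\bigl(d_n(\alpha),y_n(\alpha)\bigr).
\]

\begin{lemma}\label{l:glue}
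Suppose that case (I) of Lemma \ref{l:kernel} holds and that an algorithm $A_B$ is given for each non-empty small set $B$. There is an algorithm $A$ such that each code $\alpha$ lies in a small set $B$ with
\[
 \Reg_N(A,\alpha)\le\Reg_N(A_B,\alpha)+O(a(N)).
\]
\end{lemma}

\begin{proof}
Expert $E_k$ predicts arbitrarily for $m_k$ rounds. It then follows $A_B$, where $B$ is the fibre of $B_k$ determined by the observed $h_{m_k}$ (and predicts arbitrarily if this fibre is empty). Aggregate the $E_k$.
\end{proof}

\subsection*{Necessity}

Suppose $\F$ shatters a dense tree. Reality follows the signals along a random branch $b$ and makes the rounds $n_{b|i}$ decisive, with levels $t_{b|i}$. Density means that $\limsup_Nk_N/N>0$. By Lemma \ref{l:coins}, no algorithm is universal.

\subsection*{Sufficiency}

Let $h_n$ be the sequence of signals up to time $n$. Fix $\epsilon>0$ and partition $[0,1]$ into $m:=\lceil1/\epsilon\rceil$ intervals of length at most $\epsilon$. Choose $\delta\in(0,1)$ with $\delta\ln(em/\delta)\le2\epsilon^2$.

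A tree of depth $j$ is defined as before, using only words of length less than $j$. A set $B$ of codes shatters it if for each $b\in\{0,1\}^j$ some $\beta\in B$ satisfies
\begin{equation}\label{e:finite}
 h_{n_v}(\beta)=\xi_v,\qquad(2b_{i+1}-1)\bigl(d_{n_v}(\beta)-t_v\bigr)>\epsilon
 \qquad(v=b|i,\ i<j).
\end{equation}
For non-empty $B$, let $\dim(B;n,N)\ge0$ be the largest depth of a tree shattered by $B$ with all times in $[n,N]$. Call $B$ small if $\dim(B;1,N)\le\delta N$ for all large $N$.

\emph{Case (II) of Lemma \ref{l:kernel} yields a dense tree.} A cell $K(\alpha,n)$ shatters a tree of depth greater than $\delta N$ with times in $[1,N]$, for some $N>2n/\delta$. Descending $n$ levels, we find a subtree of depth greater than $\delta N/2$ with times in $(n,N]$.

For each branch of this subtree choose a code $\beta$ in the cell satisfying (\ref{e:finite}). Choose $n'>N$ so large that the strict inequalities in (\ref{e:finite}) hold for all codes beginning with $\beta|n'$. Continue the branch by repeating the construction in $K(\beta,n')$.

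By (\ref{e:limit}), each branch of the resulting infinite tree has a single strategy satisfying (\ref{e:shatter}). The ends of the stages show that $\limsup_ii/n_{b|i}\ge\delta/2$. So if $\F$ shatters no dense tree, case (I) holds.

\emph{Small sets can be competed with.} Let $B$ be small and $N$ large. We guess $d_1(\beta),\ldots,d_N(\beta)$ for an unknown $\beta\in B$ by the method of \cite{littlestone,bps}. We maintain a set $V\ni\beta$, initially $B$.

In round $n$, first delete from $V$ the codes inconsistent with the signals up to time $n$. For an interval $J$ of the partition, let $V^J:=\{\beta'\in V:d_n(\beta')\in J\}$. Call $J$ \emph{safe} if $V^J\ne\emptyset$ and $\dim(V^J;n+1,N)\ge\dim(V;n,N)$.

Two safe intervals are at distance at most $2\epsilon$. Otherwise their trees could be joined under a root at time $n$, and $V$ would shatter a tree of depth $\dim(V;n,N)+1$.

Our guess is a point of a safe interval, or $0$ if there is none. If it misses $d_n(\beta)$ by more than $4\epsilon$, we make a \emph{correction}: we replace $V$ by $V^J$, where $J\ni d_n(\beta)$. This $J$ is not safe, so the dimension drops. The dimension never increases, and so there are at most $\delta N$ corrections.

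The guesses can be reproduced from the signals and the list of the rounds and intervals of the corrections. The number of such lists is at most
\[
 M:=\sum_{i\le\delta N}\binom Nim^i\le(em/\delta)^{\delta N}.
\]
Treat each list as an expert. Exponential weighting with horizon $N$ has regret at most $\sqrt{(N/2)\ln M}\le\epsilon N$ to these experts (\cite{cbl}, Theorem 2.2). Its regret at time $N$ is thus at most $5\epsilon N$ for all $\beta\in B$.

Aggregating these algorithms over $N$, with weights proportional to $N^{-2}$, costs $O(\sqrt N\ln N)$. This gives an algorithm $A_B$ with $\limsup_N\Reg_N(A_B,\beta)/N\le5\epsilon$ for all $\beta\in B$. Lemma \ref{l:glue} extends the bound to all codes. It remains to aggregate over $\epsilon=1,\frac12,\frac13,\ldots$\,.

\section{Proof of Theorem \ref{t:minimax}}

Clearly (P) and (R) exclude each other. Let $h_n$ consist of the past and the first $n$ rounds of the play. Call $B\subseteq\NN$ small if there are an algorithm $A_B$ and a real $c'<c$ such that
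\[
 \sup_{\beta\in B}\Reg_N(A_B,\beta)\le c'R(N)\quad\text{for all large }N .
\]
In case (I) of Lemma \ref{l:kernel}, statement (P) follows from Lemma \ref{l:glue}, since $a(N)$ is negligible. We show that case (II) implies (R).

\subsection*{One stage}

A lower bound on the expected regret would not suffice, since for $R(N)=o(N)$ it might be due to rare events. We need large regret with high probability, and we obtain it from Lemma \ref{l:agg}.

\begin{lemma}\label{l:stage}
Suppose $B$ is not small. Let $c'<c$, $\delta\in(0,1)$, and $M\ge1$. There are a finitely supported distribution $\pi$ on $B$ and an integer $M'$ such that, for every algorithm $A$,
\[
 \pi\bigl\{\beta:\Reg_N(A,\beta)>c'R(N)\text{ for some }N\in[M,M']\bigr\}>1-\delta .
\]
\end{lemma}

\begin{proof}
Since $a(N)$ is negligible, after increasing $M$ we can find $c''<c$ with
\[
 c'R(N)+a(N)\bigl(1+\ln(1/\delta)\bigr)\le c''R(N)\qquad(N\ge M).
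\]
The algorithms form a product of copies of $\Gamma$, which is compact. Each constraint
\begin{equation}\label{e:constraint}
 \Reg_N(A,\beta)\le c''R(N),\qquad\beta\in B,\ N\ge M,
\end{equation}
defines a closed set of algorithms. As $B$ is not small, these sets have empty intersection. Hence there are a finite $B'\subseteq B$ and an integer $M'$ such that no algorithm satisfies (\ref{e:constraint}) for all $\beta\in B'$ and $N\in[M,M']$.

Say that $A$ \emph{copes with} $\beta$ if $\Reg_N(A,\beta)\le c'R(N)$ for all $N\in[M,M']$. Consider the zero-sum game in which one player chooses $A$, the other chooses $\beta\in B'$, and the first receives $1$ if $A$ copes with $\beta$ and $0$ otherwise. Its matrix has finitely many distinct rows, so von Neumann's minimax theorem applies.

Suppose its value is at least $\delta$. Then finitely many algorithms can be weighted so that, for each $\beta\in B'$, those coping with $\beta$ have total weight at least $\delta$. Lemma \ref{l:agg} turns them into one algorithm satisfying (\ref{e:constraint}) for all $\beta\in B'$ and $N\in[M,M']$, a contradiction.

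So the value is less than $\delta$, and we take $\pi$ to be an optimal mixed strategy of the second player.
\end{proof}

\subsection*{The source}

Let $K$ be as in case (II). Choose real numbers $c_i<c$ tending to $c$, any $\alpha_0\in K$, and $n_0:=0$.

At stage $i\ge1$, apply Lemma \ref{l:stage} to the cell $K(\alpha_{i-1},n_{i-1})$ with $c'=c_i$, $\delta=2^{-i}$, and $M=i$. Let $\pi_i$ and $M'_i$ be the result, and draw $\alpha_i$ from $\pi_i$. The sums $\sum_{n\le N}\lambda(d_n(\beta),y_n(\beta))$ are continuous in $\beta$. Choose $n_i>\max(n_{i-1},M'_i)$ so large that, for each $N\le M'_i$, this sum varies by at most $1$ over the codes beginning with $\alpha_i|n_i$.

Let $\alpha:=\lim_i\alpha_i$ and let $P$ be the distribution of $\omega(\alpha)$. By (\ref{e:limit}), the past is that of $\alpha_0$. The first $i$ rounds are determined by the first $i$ draws, which have finitely many possible outcomes. Hence $P$ is a source. Its construction did not involve any particular algorithm.

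Now fix an algorithm $A$. By Lemma \ref{l:stage} and the Borel--Cantelli lemma, almost surely for all large $i$ there is $N\in[i,M'_i]$ with $\Reg_N(A,\alpha_i)>c_iR(N)$. By (\ref{e:limit}), the plays $\omega(\alpha)$ and $\omega(\alpha_i)$ agree up to round $n_i$, so $A$ suffers the same losses on them up to that round. Therefore
\[
 \Reg_N(A,\alpha)>c_iR(N)-1 .
\]
Constants are negligible, so $\limsup_N\Reg_N(A,\alpha)/R(N)\ge c$ almost surely. Since $\alpha$ codes the predictions of a single $D\in\F$ on $\omega(\alpha)$, this is (R).

\subsection*{Proof of Corollary \ref{c:overfit}}

For any source $P$ and any algorithm $A$, the martingale strong law gives
\[
 \limsup_N\bigl(L_N(A_P,\omega)-L_N(A,\omega)\bigr)/N\le0\quad\text{a.s.}
\]
(Only countably many histories can occur, so the measurability of $A$ is automatic.) If $A$ is universal, then on this event $A_P$ satisfies (\ref{e:universal}) for all $D\in\F$.

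Conversely, the condition of the corollary rules out (R) for $R(N)=N$ and each $c=1/j$. Aggregate the algorithms provided by (P).

\section{Proof of Theorem \ref{t:srm}}\label{s:srm}

Suppose (P) fails, and take the source $P$ from Theorem \ref{t:minimax}. Almost all its plays are $S$-plays for one countable $S$. If $\F$ were a countable union of classes uniformly learnable on $S$, aggregating their algorithms would give $\limsup_N\Reg_N/R(N)<c$ for all $D\in\F$ and all $S$-plays. This contradicts (R).

Conversely, let $A$ satisfy (P) and let $S$ be countable and non-empty. Fix a past $u$. For each $D\in\F$ there are a finite sequence $w$ of moves from $S$ and a real $c'<c$ such that
\begin{equation}\label{e:lock}
 \Reg_N(A,D,\omega)\le c'R(N)
\end{equation}
for all $N>|w|$ and all $S$-plays $\omega$ that have past $u$ and begin with $w$. Otherwise we could extend the play step by step, violating (\ref{e:lock}) with $c'$ tending to $c$, and contradict (P).

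Let $A_w$ ignore the actual past and behave as $A$ does after $u$ and $w$. Since $D$ is stationary, playing $w$ first affects $D$ exactly as a change of the past does. So on every $S$-play
\[
 \Reg_N(A_w,D,\omega)\le c'R(N+|w|)+|w|+r_D(N).
\]
By our assumptions there are a rational $c''<c$ and an integer $m$ such that the right-hand side is at most $c''R(N)$ for $N\ge m$. Group the members of $\F$ according to the triple $(w,c'',m)$. There are countably many groups, and each is uniformly learnable on $S$.

\subsection*{Proof of Corollary \ref{c:rates}}

Apply Theorem \ref{t:srm} with $R(N)=N^{1-1/p}$ and $c=\infty$. It is enough to consider sets $S\times\{0,1\}$ with $S\subseteq\X$ countable. We check that a class $\G$ of functions on $S$ is uniformly learnable if and only if $\fat_\delta(\G)=O(\delta^{-p})$.

If $\fat_\delta(\G)\ge N$, fair observations along a shattered tree give expected regret at least $\delta N/2$. So a uniform bound $O(N^{1-1/p})$ implies $\fat_\delta(\G)=O(\delta^{-p})$.

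In the other direction, the $N$-round minimax regret is at most
\[
 C\inf_{\tau>0}\Bigl(\tau N+\sqrt N\int_\tau^1\sqrt{\fat_\delta(\G)}\,d\delta\Bigr)
\]
for an absolute constant $C$. This combines the bound by sequential Rademacher complexity \cite{rst} with the chaining bound of Block, Dagan, and Rakhlin \cite{bdr}. With $\tau=N^{-1/p}$ it is $O(N^{1-1/p})$. Restarting at the powers of two removes the dependence of the algorithm on $N$.

\section{Analyticity and memory}\label{s:discussion}

The following examples, all in the binary game, explain the form of our results.

\begin{description}
\item[Countable sets are needed.]
Let $\X=\mathbb R^\infty$. For real $\theta$, let $D_\theta(x):=1$ if $\theta$ is a term of the sequence $x$, and $D_\theta(x):=0$ otherwise. On a countable set of signals all but countably many $D_\theta$ vanish, so Theorem \ref{t:sep} applies.

On the whole of $\X$, however, distinct $D_\theta$ are at distance $1$. Moreover, one signal splits any countably infinite set of parameters into two infinite parts, so every infinite subclass has an infinite Littlestone tree in the sense of \cite{bhmvy}. Hence the class is not a countable union of subclasses each of which is separable, or has uniformly sublinear regret, or has no such tree.

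\item[Fading memory is needed in Theorem \ref{t:sep}(b).]
Let $\X=\{0,1\}$ and $\theta\in\{0,1\}^\infty$. Suppose that exactly one signal in the history equals $1$, and that the observations from that round on are $\theta_1,\ldots,\theta_k$, $k\ge0$. Then $D_\theta$ predicts $\theta_{k+1}$. In all other cases it predicts $1/2$.

Modify $D_\theta$ so that it also predicts $1/2$ unless $k$ is a square. The modified class is analytic and not countably separable, yet the constant prediction $1/2$ is universal for it.

\item[Analyticity is needed in Theorem \ref{t:minimax}.]
Take the unmodified $D_\theta$, with $\theta$ ranging over a Bernstein set $T$, which meets every non-empty perfect set and contains none. Let $R(N)=N$ and $c=1/2$.

Put the only signal $1$ in round $1$. The observation sequences on which a given algorithm loses at least $1/2$ in every non-square round contain a perfect set, and so a member of $T$. Thus (P) fails.

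Given a source, aggregate the constant $1/2$ with the countably many algorithms that predict its atoms. This algorithm violates (\ref{e:universal}) only on non-atoms in which there is a unique signal $1$ and the observations from then on spell a member of $T$. If such plays had probability one, $T$ would contain an uncountable analytic set, and hence a perfect set. Thus (R) fails too.
\end{description}

\subsection*{Earlier criteria}

For Markov strategies, regret that is sublinear uniformly over the class and the sequences is characterized by the Littlestone and sequential fat-shattering dimensions \cite{littlestone,bps,rst}. Lu \cite{lu} lets the bound depend on the strategy, but not on the sequence, and shows that a binary class is then learnable exactly when it is a countable union of classes of finite Littlestone dimension. He also discusses the weaker requirement in which the bound depends on both.

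Bousquet et al.\ \cite{bhmvy} characterize learning with finitely many mistakes by the absence of an infinite Littlestone tree, and Hanneke and Wang \cite{hw} treat the agnostic case. There each finite part of a branch may be realized by a different strategy, which amounts to competing with the pointwise closure of the class. In (\ref{e:shatter}) one strategy must realize the whole branch.

Hanneke \cite{hanneke} and Blanchard \cite{blanchard} allow all measurable rules and restrict the process of signals instead. Ryabko \cite{ryabko} studies the existence of universal predictors for general classes of measures under the expected logarithmic loss.

Our methods have classical sources. Lemma \ref{l:kernel} and the use of codes adapt the proof of the perfect set theorem for analytic sets and the related unfolding of games (\cite{kechris}, Sections 21 and 29). Borel determinacy does not apply directly, because Reality's goal involves a quantifier over $\F$. The link between trees and separability on countable sets goes back to Stegall \cite{stegall}; see \cite{cn} for a topological version. Argument (\ref{e:lock}) is the locking-sequence argument of Blum and Blum \cite{blum}. Finally, packing dimension can be described in terms of betting \cite{ahlm}, and Theorem \ref{t:minimax} is a counterpart of the results that detect the packing dimension of an analytic set by compact subsets and measures \cite{jp}.

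\section{Conclusion}\label{s:conclusion}

Our algorithms are obtained by transfinite recursion, and we have not shown that they can be made measurable or computable. It would be useful to know for which effectively presented classes a computable universal algorithm exists. For strategies with unbounded memory of the observations, our criterion is probabilistic, and we do not have a combinatorial one like Theorem \ref{t:tree}. We also do not know whether Theorem \ref{t:minimax} holds for finite $c$ at the scale $R(N)=\sqrt N$ in games that are not mixable, where the cost of aggregation is no longer negligible.

\end{document}
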